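# How Far Does Local Attention Reach? Sharp Range Laws for GNNs with Non-Expansive Node Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

On a lattice, $T$ rounds of averaging with fixed weights spread influence over about $\sqrt T$ hops. We determine how much farther influence can travel when local attention chooses the weights. We assume bounded features, non-expansive node updates, a fixed logit scale, and total influence at least inverse polynomial in $T$. On lattices, the realized range is then $O(\sqrt{T\log T})$ for smooth logits, such as dot products. It is $O(T^{3/4})$ for Lipschitz logits, such as those of GAT and GATv2. These bounds concern the full input–output sensitivity and hold at every width. One-channel networks attain both on the path, at a specially chosen input, and logits of intermediate smoothness give every exponent in between. We also construct a bounded-degree graph whose random walk is diffusive, but on which smooth attention has range linear in $T$.

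## 1 Introduction

A graph neural network (GNN) with $T$ local layers may depend on inputs $T$ hops away, yet place almost all of its sensitivity much closer. Bianchi (2026) measures this effect by the *realized range*, a quantile of the distribution of influence over distance. Theorem 3 of that paper treats nonnegative mixtures of the first $T$ powers of a fixed random-walk matrix. When the walk is diffusive, their range is $O(\sqrt T)$, so range $R$ costs $\Omega(R^2)$ updates.

Local attention is also nonnegative averaging, but that theorem does not cover it. Attention can direct the averaging toward a chosen neighbor. Its weights also respond to a perturbation of the input, and this response can amplify the perturbation. Multiplying layer-wise sensitivity bounds allows a constant amplification per layer, which leaves open any range up to order $T$.

We find the correct order for bounded features, a fixed logit scale, and node updates that expand distances little or not at all. It depends on the smoothness of the logits. Our contributions are:

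1. **Depth lower bounds for attention.** On lattices, with non-expansive node updates and at least inverse-polynomial total influence, range $R$ requires $\Omega(R^2/\log R)$ layers for smooth logits and $\Omega(R^{4/3})$ layers for Lipschitz logits. The smooth case extends, with the corresponding walk dimension, to lazy walks with Gaussian or sub-Gaussian heat-kernel estimates.
2. **Matching examples.** On the path, one-channel networks with tied layers attain both bounds and all intermediate exponents. The Lipschitz example also transmits one bit over $R$ hops in $O(R^{4/3})$ layers, with inverse-polynomial margin.
3. **Limits of any further extension.** The transport assumption that suffices for fixed weights gives no sublinear bound for attention. For smooth logits on the path, a node update with gain $1+\gamma$ adds a term of order $\sqrt\gamma\,T$ to the worst-case range.

## 2 From Fixed Averaging to Attention

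**Base walk.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected and locally finite, with graph distance $d$. Let $P$ be row-stochastic, with $P_{vu}=0$ when $d(u,v)>1$, and let $Z_n$ be its random walk. We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^F$ and $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$.

**Attention layers.** Given inputs $x_v\in\mathbb B$, set $h_0(v)=x_v$ and

$$
\begin{gathered}
w_t(v,u)=\frac{P_{vu}\exp e_{t,v}(h_t(v),h_t(u))}{\sum_{u'}P_{vu'}\exp e_{t,v}(h_t(v),h_t(u'))},\\
m_t(v)=\sum_u w_t(v,u)h_t(u),\qquad h_{t+1}(v)=\sigma_t(m_t(v),x_v).
\end{gathered}\tag{1}
$$

The logit function may vary with the layer and the receiving node. The node update $\sigma_t:\mathbb B\times\mathbb B\to\mathbb B$ is shared by all nodes. For some $\gamma\in[0,1]$, it satisfies

$$
|\sigma_t(y,x)-\sigma_t(y',x')|\le(1+\gamma)|y-y'|+\gamma|x-x'|.\tag{2}
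$$

We call it *non-expansive* when $\gamma=0$. An example is a linear map of norm at most one followed by ReLU. The restart update $\beta y+(1-\beta)x$ has $\gamma=1-\beta$.

**Smoothness of the logits.** Let $\alpha\in[0,1]$ and $L\ge1$. The logits have *class $\alpha$ and scale $L$* if every $e_{t,v}(y,z)$ is $L$-Lipschitz in each argument and, when $\alpha>0$, is $C^1$ with

$$
|\nabla_i e_{t,v}(y,z)-\nabla_i e_{t,v}(y,z')|\le L|z-z'|^\alpha\qquad(i=1,2).
$$

Dot-product logits, used for example in GRAND (Chamberlain et al., 2021), have class 1. The piecewise-linear logits of GAT and GATv2 (Veličković et al., 2018; Brody et al., 2022) have class 0.

**Influence and range.** Let the score $s_v$ be a 1-Lipschitz scalar function of $h_T(v)$. At an interior input where it is differentiable, we follow Bianchi (2026) and put

$$
a_v(u)=\Big|\frac{\partial s_v}{\partial x_u}\Big|,\qquad A_v=\sum_u a_v(u),\qquad R_q(v)=\min\Big\{r:\sum_{d(u,v)\le r}a_v(u)\ge qA_v\Big\}.
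$$

These derivatives include the dependence of all attention weights on the input.

**Graph assumptions.** Our transport assumption is the upper half of Bianchi's, imposed at all times. For some walk dimension $d_w\ge1$ and every $\varepsilon>0$, there is $M_\varepsilon$ such that

$$
\Pr\nolimits_v\big(d(v,Z_n)>M_\varepsilon n^{1/d_w}\big)\le\varepsilon\qquad\text{for all }v,n.\tag{T}
$$

We also need local variation to control variation at larger scales. Let $\Gamma f(v)$ be the variance of $f$ under row $v$ of $P$. We use two versions of this condition, each required for all $v$, $n\ge1$ and $f:\mathcal V\to\mathbb B$:

$$
\operatorname{Var}_v f(Z_n)\le\varepsilon+C_\varepsilon\, n\,\mathbb E_v\Gamma f(Z_{n-1})\qquad\text{for every }\varepsilon>0,\tag{V}
$$

$$
\operatorname{Var}_v f(Z_n)\le n\,\mathbb E_v\Gamma f(Z_{n-1}).\tag{V1}
$$

Simple random walks on paths, cycles, tori, the infinite ladder and $\mathbb Z^D$ satisfy (V1), and (T) with $d_w=2$. Lazy walks with two-sided Gaussian or sub-Gaussian estimates satisfy (T) and (V). Appendix A gives the details.

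## 3 What Limits the Range of Attention

The bounds are expressed through

$$
G_\alpha(T)=\sum_{t=1}^T t^{-(1+\alpha)/2}=
\begin{cases}\Theta(T^{(1-\alpha)/2}),&\alpha<1,\\ \Theta(\log T),&\alpha=1.\end{cases}
$$

All proofs are in Appendix B.

### 3.1 Distant inputs have little effect

**Theorem 1 (Decay of influence).** *Consider the network (1)–(2) with logits of class $\alpha$ and scale $L$. Assume (T) and one of the following:*

*(a) $\alpha=1$ and (V) holds;*

*(b) $\alpha<1$, (V1) holds, and $\gamma T\le1$.*

*There is a constant $C$, depending only on $L$ and the constants in the graph assumptions, with the following property. Let $\Lambda\ge G_\alpha(T)+\gamma T$ and $r=CT^{1/d_w}\Lambda^{1-1/d_w}$. If inputs $X$ and $X'$ agree within distance $r$ of $v$, then*

$$
|h_T(v;X)-h_T(v;X')|\le e^{-\Lambda}\sup_u|x_u-x'_u|.\tag{3}
$$

*In particular, $\sum_{d(u,v)>r}a_v(u)\le e^{-\Lambda}$ wherever the influence is defined.*

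The constant does not depend on the width, the depth or the input. The mechanism is that changing the attention weights matters only where neighboring features differ, and averaging steadily removes these differences. On a lattice, their variance after $t$ layers is $O(1/t)$ for every choice of logits. The accumulated amplification is then at most $\exp O(G_\alpha(T))$. This can compensate for the decay of a diffusion only up to distance of order $\sqrt{TG_\alpha(T)}$.

### 3.2 Logit smoothness sets the required depth

**Corollary 1 (Range of attention).** *Under the assumptions of Theorem 1, fix $q\in(0,1)$ and $k\ge0$. If $A_v\ge T^{-k}$, then*

$$
R_q(v)=O\Big(T^{1/d_w}\big(G_\alpha(T)+\gamma T\big)^{1-1/d_w}\Big).
$$

On lattices with $\gamma T\le1$, this gives the last three rows below. Section 5.1 shows that each is sharp on the path.

| Averaging weights | Range after $T$ layers | Depth for range $R$ |
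|---|---|---|
| Fixed, linear updates (Bianchi, 2026) | $O(\sqrt T)$ | $\Omega(R^2)$ |
| Logits of class 1 | $O(\sqrt{T\log T})$ | $\Omega(R^2/\log R)$ |
| Logits of class $\alpha\in(0,1)$ | $O(T^{(3-\alpha)/4})$ | $\Omega(R^{4/(3-\alpha)})$ |
| Logits of class 0 | $O(T^{3/4})$ | $\Omega(R^{4/3})$ |

By (3), the same depths are needed for any change of the inputs beyond distance $R$ to move the score by $T^{-k}$. This version needs no assumption on $A_v$.

For restart updates, $\gamma T\le1$ means $T\le m:=(1-\beta)^{-1}$. Under the hypotheses of Corollary 1, smooth attention on a lattice therefore needs $\Omega(m/\log m)$ updates to reach the range $\Theta(\sqrt m)$ of the linear equilibrium.

## 4 Related Work

The closest result is the range law of Bianchi (2026) for linear diffusion with fixed weights. Xu et al. (2018) had earlier related expected influence to random walks. Topping et al. (2022) and Di Giovanni et al. (2023) bound the Jacobians of nonlinear message passing by products of layer-wise constants, and Castin et al. (2024) study such constants for attention. An attention layer can expand perturbations even when its node update does not, so these products do not give a sublinear range here.

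Wu et al. (2023) prove that attention-based GNNs oversmooth exponentially on a fixed finite graph, using a positive lower bound on the attention weights. Ed-dib and Aboussalah (2026) also analyze attention under such a lower bound. That condition alone allows a constant drift, and it does not control the derivative of the weights. We know of no earlier sublinear bound on the full Jacobian range for the class (1)–(2), or of earlier examples with the exponents above.

Several of our tools come from parabolic systems. Equation (1) resembles a system with a quadratic-linear nonlinearity, in the sense of Bensoussan and Frehse (2002) and Xing and Žitković (2018). Lemma 2 is a discrete form of the energy and exponential Lyapunov estimates in that literature, and we claim no novelty for it. Gradient estimates for related systems go back to Ladyzhenskaya et al. (1968). Lemma 4 adapts the monotonicity and small-energy argument of Struwe (1988). The proof of Theorem 1 combines exponential weights (Davies, 1987) with a division of time into intervals of small energy (see Delbaen and Tang, 2010). Proposition 1 uses a classical graph with nonconstant bounded harmonic functions. The rotating input in Proposition 2 echoes an example of Heinz, recalled by Xing and Žitković (2018).

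## 5 Examples

### 5.1 The path attains every exponent

**Theorem 2 (Sharpness).** *For every $\alpha\in[0,1]$ there is a logit of class $\alpha$ with the following property. Use it at every node and layer of a one-channel network on $\mathbb Z$, with $P_{v,v\pm1}=\frac12$, $\sigma_t(y,x)=y$ and $s_v=h_T(v)$. Take the input*

$$
x_u=\tfrac18\operatorname{sgn}(u)-\tfrac12(-1)^u,\qquad \operatorname{sgn}(0)=0.
$$

*Then, for every $q\in(0,1)$ and all sufficiently large $T$:*

*(i) some node $v$ has $A_v\ge1$ and $R_q(v)\ge\sqrt{TG_\alpha(T)}$;*

*(ii) if $\alpha<1$, there are nodes with $d(u,v)\ge\sqrt{TG_\alpha(T)}$ such that lowering $x_u$ by $\frac18$ raises $s_v$ by at least $c/T$, and raising $x_u$ by $\frac18$ lowers $s_v$ by at least $c/T$. Here $c>0$ is an absolute constant.*

For $\alpha=0$, the logit can be $\kappa[2(z-y-1)_+-(z-y)_+]$ with a large constant $\kappa$. This is a GATv2 logit when biases are allowed.

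The even and odd nodes carry two copies of the same diffusing step. Attention is uniform while the copies agree, and it magnifies any disagreement near the step. The step thus amplifies the very weak signal that diffusion carries over long distances. Part (ii) shows that the effect persists for finite changes of the input. By locality, both parts also hold on sufficiently long finite paths.

### 5.2 Is a diffusive base walk enough?

For fixed weights, the transport assumption alone bounds the range. For attention it does not, even in its two-sided form.

**Proposition 1 (Linear range on a diffusive graph).** *Glue two copies of $\mathbb Z^3$ at their origins, and let $P$ be the simple random walk. Every fixed quantile of $d(v,Z_n)$ is $\Theta(\sqrt n)$, uniformly in $v$. Nevertheless, there are a one-channel network with $\gamma=0$ and a single smooth logit, and an input, with the following property. For every $q\in(0,1)$ and all large $T$ divisible by 8, some node has $A_v\ge1$ and $R_q(v)>T/4$.*

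Hence (V) cannot be removed from Theorem 1. The bottleneck preserves a difference between neighboring features forever, and attention uses it to amplify perturbations at a constant rate.

### 5.3 Expansive node updates allow a constant drift

For smooth logits on a lattice, Corollary 1 gives $R_q=O(\sqrt{T\log T}+\sqrt\gamma\,T)$. The second term is also needed.

**Proposition 2 (Effect of gain).** *For every $\gamma\in(0,1]$ there are a three-channel network on $\mathbb Z$ satisfying (2), with a bilinear logit of scale 1, and an input, such that $A_v=1$ and $R_q(v)\ge c\sqrt\gamma\,T-\sqrt{2T/q}$ for all $v$, $T$ and $q$. Here $c>0$ is an absolute constant.*

## 6 Conclusions

On lattices, with bounded features and non-expansive node updates, the quadratic cost of positive diffusion extends to smooth attention up to a logarithmic factor. Piecewise-linear logits can reduce the exponent from $2$ to $4/3$, and no further.

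These are worst-case statements at a fixed logit scale. The constant in Theorem 1 must grow at least exponentially with that scale (Appendix B.7), so the bounds need not be informative for shallow networks. We do not treat concatenated heads or persistent edge states. We also obtain no useful bound for node updates with gain bounded away from one, as is typical of normalization layers. Whether training finds the amplification in Theorem 2 remains open.

## References

- M. Barlow and R. Bass. Stability of parabolic Harnack inequalities. *Trans. AMS*, 2004.
- A. Bensoussan and J. Frehse. Smooth solutions of systems of quasilinear parabolic equations. *ESAIM: COCV*, 2002.
- F. M. Bianchi. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.
- S. Brody, U. Alon and E. Yahav. How attentive are graph attention networks? *ICLR*, 2022.
- V. Castin, P. Ablin and G. Peyré. How smooth is attention? *ICML*, 2024.
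- B. Chamberlain et al. GRAND: Graph neural diffusion. *ICML*, 2021.
- E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 1987.
- F. Delbaen and S. Tang. Harmonic analysis of stochastic equations and backward stochastic differential equations. *Probab. Theory Related Fields*, 2010.
- T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoamericana*, 1999.
- F. Di Giovanni et al. On over-squashing in message passing neural networks: The impact of width, depth, and topology. *ICML*, 2023.
- A. Ed-dib and A. M. Aboussalah. Aggregation dispersion: An information-geometric diagnostic of oversmoothing in graph neural networks. arXiv:2611.29600, 2026.
- O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. *Linear and Quasilinear Equations of Parabolic Type*. AMS, 1968.
- M. Struwe. On the evolution of harmonic maps in higher dimensions. *J. Differential Geom.*, 1988.
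- J. Topping et al. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.
- P. Veličković et al. Graph attention networks. *ICLR*, 2018.
- X. Wu, A. Ajorlou, Z. Wu and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.
- H. Xing and G. Žitković. A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.*, 2018.
- K. Xu et al. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

## A Graphs That Satisfy the Assumptions

**Lattices.** On a Cayley graph of an abelian group, let $Z_n=v+\xi_1+\dots+\xi_n$ have i.i.d. symmetric increments. The Efron–Stein inequality, applied to each coordinate of $f$, gives

$$
\operatorname{Var}f(Z_n)\le\sum_i\mathbb E\operatorname{Var}\big(f(Z_n)\mid \xi_k,\ k\ne i\big).
$$

By commutativity, each term equals $\mathbb E\Gamma f(Z_{n-1})$. This is (V1). Counting the net uses of each generator gives $\mathbb E\,d(v,Z_n)\le C\sqrt n$, and hence (T) with $d_w=2$. Both properties pass to a finite path, whose walk is the folded walk on an even cycle.

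**Heat-kernel estimates.** Suppose $P$ is reversible for a measure $\pi$, and $P_{vu}\ge p_0>0$ whenever $d(u,v)\le1$. Write $\mathcal N_r$ for the ball of radius $r$ around $v$, and put $\pi_n=\pi(\mathcal N_{n^{1/d_w}})$. Two-sided Gaussian or sub-Gaussian estimates imply (T) and the following facts (Delmotte, 1999; Barlow and Bass, 2004):

- $P^n_{vu}\le C\pi(u)/\pi_n$ for all $u$.
- For every $M$, $P^{n-1}_{vu}\ge c_M\pi(u)/\pi_n$ when $n\ge n_M$ and $d(u,v)\le2Mn^{1/d_w}$.
- With $\bar f$ the $\pi$-average of $f$ on $\mathcal N_r$,
$$\sum_{u\in\mathcal N_r}\pi(u)|f(u)-\bar f|^2\le Cr^{d_w}\sum_{u,u'\in\mathcal N_{2r}}\pi(u)P_{uu'}|f(u)-f(u')|^2.$$

The self-loop gives $\Gamma f(u)\ge p_0\sum_{u'}P_{uu'}|f(u)-f(u')|^2$. Take $M=M_{\varepsilon/4}$ and $r=Mn^{1/d_w}$. For $n\ge n_M$,

$$
\mathbb E|f(Z_n)-\bar f|^2\le\varepsilon+\frac{CM^{d_w}n}{\pi_n}\sum_{u\in\mathcal N_{2r}}\pi(u)\Gamma f(u)\le\varepsilon+C_\varepsilon n\,\mathbb E\Gamma f(Z_{n-1}).
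$$

For $n<n_M$, summing along geodesics gives $\operatorname{Var}f(Z_n)\le n^2p_0^{-2}\max_{\mathcal N_{n-1}}\Gamma f$. Also $P^{n-1}_{vu}\ge p_0^{n-1}$ on $\mathcal N_{n-1}$. Thus (V) holds for all $n$.

## B Theoretical Results and Proofs

In B.1–B.4, constants depend only on $L$ and the graph assumptions. Put $\nu=(1+\alpha)/2$ and $B=L^2e^{2L}$, and define

$$
W_tf(v)=\sum_u w_t(v,u)f(u),\qquad V_t(v)=\sum_u w_t(v,u)|h_t(u)-m_t(v)|^2\le1.
$$

We use the entropy inequality $\mathbb E_Q\xi\le\log\mathbb E_Pe^\xi+\mathrm{KL}(Q\|P)$.

### B.1 One attention step

When the input moves along a line segment, a dot denotes the derivative along it. We write $\phi_t=|\dot h_t|^2$ and $\phi_t^*(v)=\max_{d(u,v)\le1}\phi_t(u)$. All states and logits are Lipschitz along the segment, so all their derivatives exist at almost every point.

**Lemma 1.** *At every node,*

$$
e^{-2L}\Gamma h_t\le V_t\le e^{2L}\Gamma h_t,\qquad \mathrm{KL}\big(w_t(v,\cdot)\|P_{v\cdot}\big)\le BV_t(v),\qquad |m_t-Ph_t|\le BV_t.\tag{4}
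$$

*At almost every point of the segment,*

$$
\phi_{t+1}\le W_t\phi_t+C_*(V_t^\nu+\gamma)(\phi_t^*+\phi_0).\tag{5}
$$

*Proof.* Fix $t$ and $v$. Write $y=h_t(v)$, $z_u=h_t(u)$, $e_u=e(y,z_u)$, $m=m_t(v)$ and $V=V_t(v)$. For $s\in[0,1]$, let $w^s_u\propto P_{vu}\exp(se_u)$. The $e_u$ differ by at most $2L$, so any two of these distributions have density ratio at most $e^{2L}$. A variance is a minimum over centers, so the variances have ratio at most $e^{2L}$ as well. The other two bounds in (4) follow from $\operatorname{Var}_{w^s}(e)\le L^2\operatorname{Var}_{w^s}(z)$ and

$$
\mathrm{KL}(w^1\|w^0)=\int_0^1s\operatorname{Var}_{w^s}(e)\,ds,\qquad m-Ph_t(v)=\int_0^1\operatorname{Cov}_{w^s}(z,e)\,ds.
$$

For (5), take moments under $w^1$. Differentiating the softmax gives $\dot m=\mathbb E\dot z+\operatorname{Cov}(z,\dot e)$. If $\alpha=0$, then $|\dot e_u|\le2L\sqrt{\phi_t^*}$, so the covariance has norm at most $2L\sqrt{V\phi_t^*}$. If $\alpha>0$, write

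$$
\dot e_u=\langle\nabla_1e(y,m),\dot y\rangle+\langle\nabla_2e(y,m),\dot z_u\rangle+\rho_u,\qquad |\rho_u|\le2L|z_u-m|^\alpha\sqrt{\phi_t^*}.
$$

The first term does not depend on $u$, and $\mathbb E|z-m|^{2\alpha}\le V^\alpha$. In both cases, therefore,

$$
|\dot m|\le|\mathbb E\dot z|+L\sqrt{V\operatorname{Var}\dot z}+2LV^\nu\sqrt{\phi_t^*}\le\sqrt{(1+L^2V)\,\mathbb E|\dot z|^2}+2LV^\nu\sqrt{\phi_t^*},
$$

where the last step is Cauchy–Schwarz. Since $V\le V^\nu\le1$, squaring gives $|\dot m|^2\le W_t\phi_t+CV^\nu\phi_t^*$. Finally, (2) and Cauchy–Schwarz give $\phi_{t+1}\le(1+5\gamma)|\dot m|^2+3\gamma\phi_0$. ∎

### B.2 Short intervals carry little variance

Fix an input, a layer $t$ and a node $v$. Let $\mathbb P$ be the law of the base walk from $v$. Let $\mathbb Q$ be the law of the walk from $v$ whose $k$th step uses the weights $w_{t-k}$. For $1\le n\le t$, put

$$
\mathcal S_n=\sum_{k=1}^nV_{t-k}(Z_{k-1}),\qquad \omega_k=\mathbb E_{\mathbb P}\,\Gamma h_{t-k}(Z_{k-1}),\qquad E_n=\sum_{k=1}^n\omega_k.
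$$

By (4), $E_n\le e^{2L}\mathbb E_{\mathbb P}\mathcal S_n$.

**Lemma 2.** *Let $c\in\mathbb B$ and $f=|h_{t-n}(Z_n)-c|^2$. Then*

$$
\mathbb E_{\mathbb Q}\mathcal S_n\le\mathbb E_{\mathbb Q}f+12\gamma n,\qquad \mathbb E_{\mathbb P}\mathcal S_n\le C(\mathbb E_{\mathbb P}f+\gamma n).\tag{6}
$$

*If $\gamma n\le1$ and $\xi\in[0,1]$ is a function of the first $n$ steps, then for $0<\delta<1$,*

$$
\mathbb E_{\mathbb P}\xi\le\delta\quad\Longrightarrow\quad\mathbb E_{\mathbb Q}\xi\le C/\log(1/\delta).\tag{7}
$$

*Proof.* Define $c_{t-n}=c$, $c_{s+1}=\sigma_s(c_s,0)$ and $f_s=|h_s-c_s|^2\in[0,4]$. By (2),

$$
|h_{s+1}-c_{s+1}|\le|m_s-c_s|+3\gamma.\tag{8}
$$

Both norms are at most 2, so

$$
f_{s+1}\le|m_s-c_s|^2+12\gamma=W_sf_s-V_s+12\gamma.
$$

Summing along $\mathbb Q$ proves the first bound in (6).

The entropy inequality and (4) give $2B\,W_sf_s\le\log Pe^{2Bf_s}+BV_s$. Hence

$$
Pe^{2Bf_s}\ge e^{2Bf_{s+1}}e^{BV_s-24B\gamma}\ge e^{2Bf_{s+1}}+BV_s-C\gamma.
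$$

Summing along $\mathbb P$ and using $e^{2Bf}-1\le Cf$ proves the second bound.

For (7), take $c=0$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le B\,\mathbb E_{\mathbb Q}\mathcal S_n\le13B$ on the first $n$ steps. With $\lambda=\log(1/\delta)$, convexity gives $\mathbb E_{\mathbb P}e^{\lambda\xi}\le2$. Thus $\lambda\mathbb E_{\mathbb Q}\xi\le13B+\log2$. ∎

**Lemma 3.** *Assume (V). For every $\varepsilon>0$ there is $\eta\in(0,1]$, independent of $t$, $v$ and the input, such that $E_n\le\varepsilon$ and $\mathbb E_{\mathbb Q}\mathcal S_n\le\varepsilon$ whenever $1\le n\le\eta\min\{t,1/\gamma\}$.*

*Proof.* Take a small $\delta>0$ and a large integer $J$, and set $\eta=\delta/J$. Then $Jn\le t$ and $\gamma Jn\le\delta$. By (6), $E_{Jn}\le C$. Since $\sum_{k=n}^{Jn}1/k\ge\log J$, some $k\in[n,Jn]$ has $k\omega_k\le C/\log J$. For this $k$, assumption (V) gives

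$$
\operatorname{Var}_{\mathbb P}h_{t-k}(Z_k)\le\delta+C_\delta C/\log J\le2\delta,
$$

provided $J$ is large in terms of $\delta$. Apply (6) with length $k$ and $c=\mathbb E_{\mathbb P}h_{t-k}(Z_k)$, and apply (7) to $f/4$. We obtain

$$
E_n\le E_k\le C\delta,\qquad \mathbb E_{\mathbb Q}\mathcal S_n\le\mathbb E_{\mathbb Q}\mathcal S_k\le C/\log(1/\delta)+12\delta.
$$

Both bounds are at most $\varepsilon$ for small $\delta$. ∎

### B.3 Pointwise decay of the variance

Logits of class $\alpha<1$ require a quantitative version of Lemma 3.

**Lemma 4.** *Assume (V1) and $\gamma T\le1$. Then $V_{t-1}(v)\le C/t$ for all $v$ and $1\le t\le T$.*

*Proof.* By (4), it suffices to bound $M=\sup_{v,\,1\le t\le T}t\,\Gamma h_{t-1}(v)$. This quantity is at most $T$, and we may assume $M\ge4$. Choose $(t,v)$ at which the value is at least $M/2$, and put $\mu=2M/t$. Then

$$
t\ge M/2,\qquad\omega_1\ge\mu/4,\qquad\gamma\le\mu,\qquad\Gamma h_{t-k}\le\mu\ \text{ at all nodes for }1\le k\le t/2.
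$$

We first show that $E_n/n$ is almost nondecreasing. Let $n\mu\le1$, which implies $n\le t/2$. Start the sequence $c_s$ of Lemma 2 at $c_{t-n}=\mathbb E_{\mathbb P}h_{t-n}(Z_n)$, and put

$$
H_k=\mathbb E_{\mathbb P}|h_{t-k}(Z_k)-c_{t-k}|^2.
$$

By (V1), $H_n\le n\omega_n\le n\mu$. Conditioning on $Z_{k-1}$ gives $\mathbb E_{\mathbb P}|Ph_{t-k}(Z_{k-1})-c_{t-k}|^2=H_k-\omega_k$. Thus (8), (4) and Minkowski's inequality yield

$$
\sqrt{H_{k-1}}\le\sqrt{H_k-\omega_k}+C\mu\qquad(1\le k\le n).
$$

Iterating gives $\sqrt{H_k}\le\sqrt{n\mu}+Cn\mu\le C\sqrt{n\mu}$. Squaring the last display then gives $H_{k-1}\le H_k-\omega_k+C\mu\sqrt{n\mu}$. Sum over $k$ and use $H_0\ge0$ to obtain

$$
E_n\le n\omega_n+C(n\mu)^{3/2}.
$$

For $n\ge2$, it follows that

$$
\frac{E_{n-1}}{n-1}-\frac{E_n}{n}=\frac{E_n-n\omega_n}{n(n-1)}\le\frac{C\mu^{3/2}}{\sqrt n}.
$$

Summing these inequalities gives

$$
\frac\mu4\le\omega_1\le\frac{E_n}n+C_1\mu\sqrt{n\mu}\qquad(n\mu\le1).\tag{9}
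$$

Let $\zeta=\min\{1,(8C_1)^{-2}\}$ and $n=\max\{1,\lfloor\zeta/\mu\rfloor\}$. If $\mu\le\zeta$, then (9) gives $E_n\ge n\mu/8\ge\zeta/16$. Otherwise $E_n=\omega_1\ge\zeta/4$. In both cases $n\le2t/M$. Since $t\le1/\gamma$, Lemma 3 with $\varepsilon=\zeta/32$ forces $n>\eta t$. Hence $M<2/\eta$. ∎

### B.4 Proof of Theorem 1 and Corollary 1

Call the output node $v_0$. If $\Lambda\ge T$, then $r\ge T$ for $C\ge1$, and locality gives (3). Otherwise put $n_*=T/\Lambda$, so that $1\le n_*\le1/\gamma$. Fix $\varepsilon>0$ with $e\varepsilon(1+4C_*)\le\frac12$. Consider a point of the segment from $X$ to $X'$ at which (5) holds.

**Step 1: the walk rarely leaves a ball.** Let $n\le n_*$ and $\rho=M_\delta n_*^{1/d_w}$. Apply (T) at time $n$, and again after the first exit from the ball of radius $2\rho$. The strong Markov property gives

$$
\mathbb P\big(\max_{k\le n}d(v,Z_k)>2\rho\big)\le\delta/(1-\delta).
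$$

By (7), for a small enough fixed $\delta$, this event has $\mathbb Q$-probability at most $\varepsilon$. Set $\ell=2\rho+1\le Cn_*^{1/d_w}$.

**Step 2: short intervals.** Call a layer interval $[t_0,t_1]$ *short* if $t_1-t_0\le\eta\min\{n_*,t_0^\nu\}$. For a small enough fixed $\eta\le1$, every $t\in(t_0,t_1]$, every starting node, and $n=t-t_0$,

$$
\mathbb E_{\mathbb Q}\sum_{k=1}^n\big(V_{t-k}(Z_{k-1})^\nu+\gamma\big)\le2\varepsilon.\tag{10}
$$

Indeed, $\gamma n\le\eta$. In case (a), $\nu=1$ and Lemma 3 applies. In case (b), Lemma 4 bounds the sum of the variance terms by $Cnt_0^{-\nu}\le C\eta$.

**Step 3: growth on one short interval.** Let $U=\{u:d(u,v_0)>r\}$, which we may assume is nonempty. Define

$$
\psi(u)=e^{d(u,U)/\ell},\qquad N_t=\sup_{s\le t}\sup_u\psi(u)\phi_s(u).
$$

The perturbation is supported on $U$, so $N_0\le\sup_u|x_u-x'_u|^2$. We have $\psi(v)\le e\,\psi(u)$ whenever $d(u,v)\le\ell$. In particular, (5) gives $N_{t+1}\le CN_t$, so every $N_t$ is finite.

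Let $[t_0,t_1]$ be short, $t\in(t_0,t_1]$ and $n=t-t_0$. Run the $\mathbb Q$-walk from $(t,v)$. Let $\tau$ be the smaller of $n$ and the first time its distance from $v$ exceeds $\ell-1$. Iterating (5) up to $\tau$ gives

$$
\phi_t(v)\le\mathbb E_{\mathbb Q}\phi_{t-\tau}(Z_\tau)+C_*\mathbb E_{\mathbb Q}\sum_{k=1}^\tau\big[(V_{t-k}^\nu+\gamma)(\phi_{t-k}^*+\phi_0)\big](Z_{k-1}).
$$

Every value of $\phi$ on the right is taken within distance $\ell$ of $v$. By Step 1, $\mathbb Q(\tau<n)\le\varepsilon$. Multiplying by $\psi(v)$ and using (10), we get

$$
\psi(v)\phi_t(v)\le eN_{t_0}+e\varepsilon(1+4C_*)N_{t_1}\le eN_{t_0}+\tfrac12N_{t_1}.
$$

Taking suprema yields $N_{t_1}\le2eN_{t_0}$.

**Step 4: counting intervals.** Divide $[0,T]$ into consecutive intervals. The one starting at $t_0$ has length $\max\{1,\lfloor\eta\min\{n_*,t_0^\nu\}\rfloor\}$, and the last is cut off at $T$. Each is short or has length one, so each multiplies $N$ by at most a constant.

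An interval other than the first and last has length at least $\frac\eta2\min\{n_*,t_0^\nu\}$ and ends by time $2t_0$. It therefore contributes at least $\eta/4$ to

$$
\sum_{t=1}^T\big(n_*^{-1}+t^{-\nu}\big)=\Lambda+G_\alpha(T)\le2\Lambda.
$$

There are thus at most $2+8\Lambda/\eta$ intervals. Since $\Lambda\ge1$, we conclude that

$$
\phi_T(v_0)\le e^{C_2\Lambda-r/\ell}\sup_u|x_u-x'_u|^2.
$$

The exponential is at most $e^{-2\Lambda}$ when $r\ge(C_2+2)\Lambda\ell$, and $\Lambda\ell\le CT^{1/d_w}\Lambda^{1-1/d_w}$. Integrating $|\dot h_T(v_0)|$ along the segment proves (3).

For the influence bound, move each $x_u$ with $u\in U$ and $a_{v_0}(u)>0$ by the same small distance in the direction of its gradient. There are finitely many such nodes. Apply (3) and let the distance tend to zero.

Corollary 1 follows by taking $\Lambda=\max\{G_\alpha(T)+\gamma T,\ \log(T^k/(1-q))\}$, because $G_\alpha(T)\ge\max\{1,\log T\}$. ∎

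### B.5 Proof of Theorem 2

Let $S_n$ be the simple random walk from 0 and $p_n(z)=\Pr(S_n=z)$. We use three standard facts:

- **(W1)** $\Pr(S_n\ge z)\le e^{-z^2/(2n)}$ for $z\ge0$.
- **(W2)** $p_n(z)\ge(2n)^{-1/2}e^{-z^2/n}$ for $n\ge1$, $|z|\le n$ and $z\equiv n\pmod2$.
- **(W3)** Given $S_n=0$, we have $|S_i|\le2\sqrt i$ with probability at least $3/4$, for each $i\le n$.

The first is Hoeffding's inequality, and the second follows from the entropy lower bound for binomial coefficients. The third follows from the conditional second moment $i(n-i)/(n-1)\le i$.

Put $j=1+\alpha$, $G=G_\alpha(T)$ and $b=\lceil3\sqrt{TG}\rceil$. Then $b=o(T)$ and $e^{-b^2/(2T)}\le T^{-4}$. The constant $\kappa$ below is fixed before $T\to\infty$.

**The network.** Let $e(y,z)=g(z-y)$, where $g(s)=\kappa|s-1|^j$ for $s\ge\frac12$ and $g$ is constant for $s\le-\frac12$. Interpolate smoothly in between. This logit has class $\alpha$. For $\alpha=0$, the logit in Section 5.1 agrees with it on both regions up to an additive constant, and serves equally well.

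A state $h_t(v)$ with $v+t$ odd is an average of odd-node inputs, so it lies in $[\frac38,\frac58]$. If $v+t$ is even, it lies in $[-\frac34,-\frac14]$. These ranges remain valid after one even-node input is changed by $\frac18$. For $v+t$ odd, the logits are therefore constant and $h_{t+1}(v)=Ph_t(v)$. For $v+t$ even,

$$
h_{t+1}(v)=Ph_t(v)+\Delta\tanh\Big(\frac\kappa2\big(|\theta+\Delta|^j-|\theta-\Delta|^j\big)\Big),\tag{11}
$$

where $\Delta=\frac12(h_t(v+1)-h_t(v-1))$ and $\theta=Ph_t(v)-h_t(v)-1$.

At the stated input, the solution is

$$
h_t(v)=\tfrac18\mathbb E\operatorname{sgn}(v+S_t)-\tfrac12(-1)^{v+t}.
$$

To check this, note that $\operatorname{sgn}(z)$ is the mean of $\operatorname{sgn}(z\pm1)$ for even $z$. Hence, when $v+t$ is even, $\theta=0$ and $\Delta=p_t(v)/8$, and the last term of (11) vanishes.

**The Jacobian.** That term is differentiable in $(\theta,\Delta)$ at every point with $\theta=0$ and $\Delta\ge0$. Its partial derivatives there are $j\kappa\Delta^j$ and $0$. At the origin, this holds because the term is of at least second order. Put $K=j\kappa8^{-j}$. For $v+t$ even we have $\dot h_t(v)=P^t\dot x(v)$, and so

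$$
\dot h_{t+1}(v)-P^t\dot x(v)=\big(1+Kp_t(v)^j\big)\big(P\dot h_t(v)-P^t\dot x(v)\big).
$$

Choose $v\in\{3b,3b+1\}$ with $v+T$ odd. Start the base walk at $v$, and set

$$
Y_t=Z_{T-1-t},\qquad \Pi=\prod_{t=0}^{T-1}\big(1+Kp_t(Y_t)^j\big).
$$

Unrolling the recursion gives

$$
\dot h_T(v)=\mathbb E\big[\Pi\cdot P\dot x(Y_0)-(\Pi-1)\dot x(Y_0)\big].
$$

The two terms involve inputs of opposite parity. Thus $A_v=2\mathbb E\Pi-1\ge\mathbb E\Pi\ge1$. The nodes $u>2b$ have total influence at most $2\mathbb E[\Pi;Y_0\ge2b]$.

**Part (i).** We first show that $\mathbb E\Pi\to\infty$. Let $n=2\lfloor T/4\rfloor$. By (W2), for large $T$ the event $\{Y_n=Y_0=0\}$ has probability

$$
p_{T-1-n}(v)\,p_n(0)\ge e^{-C_0G},
$$

where $C_0$ is absolute. On this event, $(Y_t)_{t\le n}$ is a bridge. By (W2) and (W3), with $c_0=e^{-8}/2$, the conditional mean of $\log\Pi$ is at least

$$
\frac34\sum_{t=1}^n\log\big(1+c_0Kt^{-j/2}\big)\ge\frac{c_0KG}8-C_K.
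$$

Here we used $\log(1+s)\ge s/2$ on $[0,1]$ and $\sum_{t\le n}t^{-j/2}\ge G/3$. Choose $\kappa$ so large that $c_0K/8\ge C_0+1$. Jensen's inequality gives $\mathbb E\Pi\ge e^{G-C_K}\to\infty$.

Next we bound the influence near $v$. By (W1), the factors of $\Pi$ with $Y_t>b$ have product at most $(1+KT^{-4})^T\le2$. On $\{Y_0\ge2b\}$, either all $Y_t$ exceed $b$, or there is a least $t$ with $Y_t=b$. In the second case $\Pi\le2\Pi_{\ge t}$, where $\Pi_{\ge t}\le\Pi$ is the product of the factors with index at least $t$. This product depends only on $Z_0,\dots,Z_{T-1-t}$. The Markov property and (W1) give

$$
\mathbb E[\Pi;Y_0\ge2b]\le2+2\sum_{t=1}^{T-1}\mathbb E[\Pi_{\ge t};Y_t=b]\Pr(S_t\ge b)\le2+2T^{-3}\mathbb E\Pi.
$$

The nodes $u>2b$ therefore carry a vanishing fraction of $A_v$. They include all nodes at distance less than $b$ from $v$, so $R_q(v)\ge b$ for large $T$.

**Part (ii).** Lower the input at $u=2b$ by $\frac18$. For $v+t$ even, the state falls by exactly $p_t(v-u)/8$. For $v+t$ odd, let $D_t(v)$ be its change, so that $D_0=0$. In (11) we now have

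$$
\theta=PD_t(v)+\tfrac18p_t(v-u).
$$

The last term of (11) is nonnegative when $\theta\ge0$. By induction,

$$
D_{t+1}(v)\ge PD_t(v)\ge0,\qquad \Delta\ge\tfrac18p_t(v)-\theta\qquad(v+t\text{ even}).\tag{12}
$$

Let $n=2\lfloor T/8\rfloor$ and $\delta=e^{-4}/(16\sqrt T)$. Consider the box of points $(t,v)$ with $n\le t\le2n$, $|v|\le2\sqrt n$ and $v+t$ even. By (W2), $p_t(v)/8\ge2\delta$ there. We claim that $\theta>\delta$ somewhere in the box.

Suppose not. Then $0\le\theta\le\delta\le\Delta$ throughout the box. Since

$$
(\Delta+\theta)^j-(\Delta-\theta)^j\ge2\theta\Delta^{j-1}
$$

and $\tanh s\ge s/2$ on $[0,1]$, the last term of (11) is at least $\lambda\theta$ there for large $T$, where $\lambda=\kappa\delta^j/2$. Thus $D_{n+1}(0)\ge\lambda p_n(u)/8$, and $D_{t+1}\ge(1+\lambda)PD_t$ in the box. Iterate this, using (12) outside the box, and keep only paths from 0 to 0. By (W3) and Jensen's inequality,

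$$
D_{2n+1}(0)\ge\tfrac18\lambda\,p_n(u)\,p_n(0)\,(1+\lambda)^{3n/4}\ge\exp\big((c_\alpha\kappa-C_0')G\big).
$$

The constants $c_\alpha>0$ and $C_0'$ do not depend on $\kappa$. The last step uses (W2) and $G=O(T^{1-j/2})$, which holds because $\alpha<1$. For large enough $\kappa$, this contradicts $D_t\le1$ and proves the claim.

At a point of the box with $\theta>\delta$, we have $|v-u|\ge b$ and so $p_t(v-u)\le T^{-4}$. Hence $D_{t+1}(v)\ge\delta/2$. Choose $v_0\in\{0,1\}$ with $v_0+T$ odd. By (12) and (W2),

$$
D_T(v_0)\ge p_{T-1-t}(v-v_0)\,\delta/2\ge c/T,
$$

and $d(u,v_0)\ge b$. The last term of (11) is odd in $\theta$, so when $x_u$ is raised, the same argument applies to $-D_t$ and $-\theta$. ∎

### B.6 Proof of Proposition 1

Let $o$ be the common origin, and let a bar denote projection to $\mathbb Z^3$. Then $\bar Z_n$ is a simple random walk. The walk can change copies only at $o$, so

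$$
|\bar Z_n-\bar v|_1\le d(v,Z_n)\le3\max_{k\le n}|\bar Z_k-\bar v|_1.
$$

The central limit theorem and Doob's inequality give the quantile bounds.

Set $x_o=0$ and $x_u=\pm\frac12\Pr_u(\text{the walk never visits }o)$, with opposite signs on the two copies. Then $Px=x$. At the twelve neighbors of $o$, $|x_u|$ has a common value $\Delta$, which is positive by transience. Every route to $o$ passes through one of them, so $|x_u|\ge\Delta$ for all $u\ne o$.

Take $\sigma_t(y,x)=y$, $s_v=h_T(v)$ and $e(y,z)=\frac\kappa2\chi(y)z^2$. Here $\chi$ is smooth, equals 1 near zero, and vanishes for $|y|\ge\Delta/2$. At the chosen input all attention weights are uniform, and $h_t=x$.

The identity $\dot m=\mathbb E\dot z+\operatorname{Cov}(z,\dot e)$ shows that the Jacobian of one layer is $P$ with row $o$ multiplied by $\lambda=1+\kappa\Delta^2$. Choose $\kappa$ so that $\lambda=12^9$. With $N$ the number of visits to $o$ before time $T$,

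$$
a_v(u)=\mathbb E_v[\lambda^N;Z_T=u],
$$

and in particular $A_v\ge1$.

Let $T=8n$ and $d(v,o)=4n$. A path that goes straight to $o$ and then alternates between $o$ and a neighbor has $N=2n$. Thus $A_v\ge12^{-8n}\lambda^{2n}$. A path ending within distance $2n$ of $v$ can visit $o$ only at even times in $[4n,6n]$, so it has $N\le n+1$. The fraction of influence within distance $2n$ is therefore at most $12^{8n}\lambda^{1-n}=12^{9-n}$, which tends to zero. ∎

### B.7 Proof of Proposition 2

Use $P_{v,v\pm1}=\frac12$, states $(z,p)\in\mathbb C\times\mathbb R$, the logit $\operatorname{Im}(\bar z_vz_u)$, and the readout $p$. Choose $\xi\in(0,\pi/2)$ with $\cos\xi=1/(1+\gamma)$, so that $\sin\xi\ge\sqrt{\gamma/2}$.

At the input $x_v=(\frac12e^{i\xi v},0)$, the weights on $v\pm1$ are $(1\pm\vartheta)/2$, where $\vartheta=\tanh(\frac14\sin\xi)\ge c\sqrt\gamma$. Averaging multiplies $z_v$ by $\cos\xi+i\vartheta\sin\xi$, whose modulus is $1/\lambda$ for some $\lambda\in[1,1+\gamma]$. Let $\sigma_t$ multiply $z$ by $\lambda$ and then project onto $\mathbb B$. It satisfies (2). Each layer rotates all $z_v$ by a common phase, so the weights never change.

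The channel $p$ is zero at this input and does not enter the logits. The influence is therefore exactly the endpoint distribution of a $T$-step walk with drift $\vartheta$. Hence $A_v=1$, and Chebyshev's inequality gives the range bound. ∎

**Dependence on the logit scale.** In the same construction, take $\sigma_t(y,x)=y$, multiply the logit by $L$, and use $x_v=(\frac34i^v,0)$. The amplitude evolves by $\rho\mapsto\rho\tanh(L\rho^2)$. While $\rho\ge\frac12$, the factor is at least $1-2e^{-L/2}$. The amplitude therefore stays at least $\frac12$, and the drift at least $\tanh(L/4)$, for $T\le e^{L/2}/6$. The range is linear up to that depth, so the constant in Theorem 1 must grow at least exponentially in $L$.
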